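# Distributed Ranking with Cross-Machine Pairs: Tight Communication Analysis and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

When ranking data are stored on several machines, most pairs have their two items on different machines. We determine how much communication these pairs cost. Consider $m$ machines, an arbitrary partition of the data, and a class of dimension $d$ that contains a perfect ranker. Up to logarithmic factors, reaching misranking risk $\varepsilon<1/(8m)$ takes $md+\sqrt{md/\varepsilon}$ transmitted examples. The upper bound comes from a new algorithm (called DBRank-L), which also tolerates noise. The lower bound holds for linear scores, for every protocol, and for any number of rounds. Classification has only logarithmic dependence on $1/\varepsilon$, so distributed ranking is exponentially more expensive. With $n$ samples on each machine, the centralized learning rate costs about $d+\sqrt n$ examples per machine.

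## Introduction

Divide and conquer methods learn from data on many machines by averaging local estimators (Zhang, Duchi, and Wainwright 2015), and further rounds of communication can improve the average (Lin, Wang, and Zhou 2020). Chen et al. (2021) brought this strategy to ranking with the algorithm DLSRank-C, whose error bound contains a term that decays geometrically with the number of rounds. For classification, geometric decay holds in great generality. Distributed boosting learns any class of VC dimension $d$ from noise-free data at a cost logarithmic in $1/\varepsilon$, however the data are partitioned (Balcan et al. 2012; Daumé et al. 2012; Kane et al. 2019). We ask whether communication is equally powerful for the misranking risk, the criterion on which DLSRank-C is evaluated.

The obstacle is that a pairwise risk is not a sum of local risks. With $m$ machines of equal size, only a fraction $1/m$ of the pairs is local. Averaging methods (Chen, Li, and Pan 2019; Guo, Hu, and Shi 2023) and methods that aggregate local gradients (Chen et al. 2021; Zhang, Zhu, and Yang 2026) rely on these pairs being representative, as they are when all machines sample from one distribution. This fails when the machines serve different populations. Repartitioning (Vogel et al. 2019), federated pairwise optimization (Guo et al. 2023) and gossip (Colin et al. 2026) do reach cross-machine pairs. For the misranking risk of a general class, however, the best guarantee we know comes from forwarding about $d/\varepsilon$ random examples to one machine. We know of no earlier polynomial lower bound for noise-free ranking.

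We close this gap. For $\varepsilon<1/(8m)$, the communication complexity of noise-free ranking is

$$\widetilde\Theta\Big(md+\sqrt{md/\varepsilon}\Big).$$

- Theorem 1 attains this cost for every class of dimension $d$. On noisy data the risk is at most $(1+\delta)\mathcal R^*+\varepsilon$ for any fixed $\delta>0$, where $\mathcal R^*$ is the best risk in the class. Theorem 2 produces a single score function.
- Theorem 3 gives the matching lower bound, with no restriction on messages, rounds, computation or the form of the output.
- Theorem 4 shows that the centralized learning rate costs $\widetilde\Theta(d+\sqrt n)$ per machine.
- Theorem 5 shows that learning from triples, or tuples of any fixed length, costs no more than learning from pairs.

Several of our tools have precedents. We boost with capped weights (Domingo and Watanabe 2000; Servedio 2003), in the spirit of the distributed classifier of Chen, Balcan, and Chau (2016). Our use of random landmarks to locate items that belong to many important pairs follows the edge sampler of Eden, Mossel, and Rubinfeld (2021). The closest communication result is that of Gopalan et al. (2025), in which two parties estimate one pairwise mean to accuracy $\varepsilon$ with about $1/\varepsilon$ examples instead of $1/\varepsilon^2$. We need a relative-error estimate that is uniform over a class and costs only $\varepsilon^{-1/2}$. The lower bound applies the information method of Bar-Yossef et al. (2004) to one link at a time, as is done for other problems on star networks (Phillips, Verbin, and Zhang 2012; Braverman et al. 2013).

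## Distributed Ranking with Landmarks

This section states the problem and the algorithm.

### Distributed Ranking over All Pairs

Let $\mathcal Z=\mathcal X\times\mathbb R$ and write $z=(\mathbf x,y)$. The data set $D=\cup_{j=1}^mD_j$ has $N\ge2$ examples, counted with multiplicity, and $D_j$ is stored on the $j$-th local machine. The partition is arbitrary. For a function $g$ on pairs, let

$$\langle g\rangle=\frac1{N^2}\sum_{z,z'\in D}g(z,z').$$

A *ranking rule* is a map $h:\mathcal X^2\to[0,1]$ with $h(\mathbf x,\mathbf x')+h(\mathbf x',\mathbf x)=1$. It gives the probability of placing $\mathbf x$ above $\mathbf x'$. Its loss and misranking risk are

$$\ell_h(z,z')=\mathrm I_{\{y>y'\}}\big(1-h(\mathbf x,\mathbf x')\big)+\mathrm I_{\{y<y'\}}h(\mathbf x,\mathbf x'),\qquad \mathcal R_D(h)=\langle\ell_h\rangle .$$

We identify a score function $f:\mathcal X\to\mathbb R$ with the rule $\frac12+\frac12\operatorname{sign}(f(\mathbf x)-f(\mathbf x'))$, where $\operatorname{sign}(0)=0$.

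Let $\mathcal F$ be a class of score functions such that the sets $\{(\mathbf x,\mathbf x'):f(\mathbf x)>f(\mathbf x')\}$ have VC dimension at most $d$, with $d\ge1$. Examples are linear scores on $\mathbb R^d$ and any reproducing kernel Hilbert space of dimension $d$. Let $f^*$ minimize $\mathcal R_D$ over $\mathcal F$, and put $\mathcal R^*=\mathcal R_D(f^*)$. We call $D$ *realizable* if $\mathcal R^*=0$.

Each local machine has a private link to a global machine, which produces the output. A message sent to all machines is therefore counted $m$ times. As usual, the conversation on each link is self-delimiting, so its possible transcripts form a prefix-free set. A *word* is one example or one integer of logarithmic length. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\log(Nd/\varepsilon)$.

### Distributed Boosted Ranking with Landmarks (DBRank-L)

Given $\varepsilon\in(0,1/8]$ and $\delta\in(0,1]$, set

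$$\gamma=\frac{\delta}{56},\qquad T=\Big\lceil\frac{\log(1/\varepsilon)}{\gamma^2}\Big\rceil,\qquad \Lambda=\log\frac{14NT}{\varepsilon},\qquad q=\Big\lceil\frac{2d\Lambda}{\gamma^2}\Big\rceil,$$

$$b=\Big\lceil\frac\Lambda\gamma\sqrt{\frac d{m\varepsilon}}\Big\rceil,\qquad \tau=\frac\Lambda b,\qquad s=b+\Big\lceil\frac{5760\,d\Lambda}{\gamma^2}\Big(1+\frac\tau\varepsilon\Big)\Big\rceil .$$

Suppose that all machines know a symmetric weight function $w:\mathcal Z^2\to[0,1]$. The basic task is to fit a score to the weighted pairs, although no machine holds most of them.

Draw *landmarks* $\tilde z_1,\dots,\tilde z_b$ independently and uniformly from $D$. Define

$$a(z)=\Big\lceil\Lambda+\sum_{l=1}^bw(z,\tilde z_l)\Big\rceil,\qquad \pi(z)=\frac1{2N}\Big(1+\frac{a(z)}{\bar a}\Big),\qquad r(z)=\frac1{N\pi(z)},\tag{1}$$

where $\bar a$ is the mean of $a$ over $D$. Then draw $v_1,\dots,v_s,v_1',\dots,v_s'$ independently from $\pi$, and estimate $A(g)=\langle wg\rangle$ by

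$$\hat A(g)=\frac1{s^2}\sum_{i,k=1}^sr(v_i)\,r(v_k')\,w(v_i,v_k')\,g(v_i,v_k').\tag{2}$$

Finally, draw $q$ pairs $(v_i,v'_k)$ independently, with probabilities proportional to the summands of $\hat A(1)$. Let $f_w\in\mathcal F$ minimize the total loss on these pairs, with ties broken by a fixed rule. If $\hat A(1)=0$, let $f_w$ be a fixed member of $\mathcal F$.

DBRank-L starts from the constant function $U_0=\log\varepsilon$ on pairs. For $t=1,\dots,T$ it sets

$$w_t=\min\{1,e^{U_{t-1}}\},\qquad f_t=f_{w_t},\qquad U_t=U_{t-1}+\gamma(\ell_{f_t}-13\gamma).\tag{3}$$

Let $\bar h$ be the average of the ranking rules of $f_1,\dots,f_T$. The output is

$$\hat h=\min\Big\{1,\Big(\frac{\bar h-14\gamma}{1-28\gamma}\Big)_+\Big\},\tag{4}$$

which is again a ranking rule.

## Approximation Analysis

We use the following form of Bernstein's inequality (Boucheron, Lugosi, and Massart 2013). It follows from the variance bound $G\mu$ and the inequality $\sqrt{2G\mu t/u}\le\alpha\mu+Gt/(2\alpha u)$.

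**Lemma 1** *Let $\hat\mu$ be the mean of $u$ i.i.d. variables in $[0,G]$ with expectation $\mu$. For $\alpha\in(0,1]$ and $t>0$, with confidence at least $1-2e^{-t}$,*
$$|\hat\mu-\mu|\le\alpha\mu+\frac{2Gt}{\alpha u}.$$

Let $\mathcal G$ consist of the constant $1$ and the restrictions to $D\times D$ of the losses $\ell_f$, $f\in\mathcal F$. Sauer's lemma gives $|\mathcal G|\le(N^2+1)^d+1\le N^{3d}$. Hence $|\mathcal G|e^{-4d\Lambda}\le e^{-\Lambda}$.

The next lemma is the source of the square root. It resolves a weight of total mass $\varepsilon$ with a number of examples of order $\varepsilon^{-1/2}$.

**Lemma 2** *Let $W=\langle w\rangle$. With confidence at least $1-6Ne^{-\Lambda}$, every $g\in\mathcal G$ satisfies*
$$|\hat A(g)-A(g)|\le3\gamma A(g)+\gamma\varepsilon\,\frac{W+\tau}{\varepsilon+\tau}.$$

**Proof:** Let $\deg(z)=N^{-1}\sum_{z'\in D}w(z,z')$, whose mean over $D$ is $W$. Apply Lemma 1 with $\alpha=1/2$ and $t=\Lambda$. With confidence $1-2Ne^{-\Lambda}$, all $z\in D$ satisfy

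$$\Big|\frac1b\sum_lw(z,\tilde z_l)-\deg(z)\Big|\le\frac12\deg(z)+4\tau .$$

Fix such landmarks. Since $1/b\le\tau$, we have $\deg(z)\le8a(z)/b$ and $a(z)/b\le6(\deg(z)+\tau)$. By (1), $r(z)\le\min\{2,2\bar a/a(z)\}$. Therefore

$$r(z)\,\frac{a(z)}b\le\frac{2\bar a}b\le12(W+\tau).\tag{5}$$

Next, $\Delta(z)=s^{-1}\sum_ir(v_i)w(v_i,z)$ is a mean of i.i.d. variables in $[0,2]$ with expectation $\deg(z)$. Apply Lemma 1 with $\alpha=1$, and use $s\ge b$ and $a(z)\ge\Lambda$. With confidence $1-2Ne^{-\Lambda}$,

$$\Delta(z)\le2\deg(z)+\frac{4\Lambda}s\le\frac{20a(z)}b\qquad\text{for all }z\in D.\tag{6}$$

Put $G=240(W+\tau)$. By (5), $r(z)\deg(z)\le G$. When (6) holds, also $r(z)\Delta(z)\le G$.

We now replace one coordinate at a time. Define

$$A_1(g)=\frac1s\sum_{i=1}^sr(v_i)\,\frac1N\sum_{z'\in D}w(v_i,z')g(v_i,z').$$

This is a mean of $s$ i.i.d. variables in $[0,G]$ with expectation $A(g)$. Given $v_1,\dots,v_s$ satisfying (6), $\hat A(g)$ is a mean over $k$ of $s$ i.i.d. variables in $[0,G]$ with expectation $A_1(g)$.

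Let $\kappa=8Gd\Lambda/(\gamma s)$. Apply Lemma 1 twice with $\alpha=\gamma$ and $t=4d\Lambda$, and take a union bound over $\mathcal G$. Outside a further event of probability $4e^{-\Lambda}$,

$$|A_1(g)-A(g)|\le\gamma A(g)+\kappa,\qquad|\hat A(g)-A_1(g)|\le\gamma A_1(g)+\kappa .$$

Thus $|\hat A(g)-A(g)|\le3\gamma A(g)+3\kappa$, and the choice of $s$ gives the stated bound. The failure probability is at most $(4N+4)e^{-\Lambda}\le6Ne^{-\Lambda}$. □

**Lemma 3** *With confidence at least $1-7Ne^{-\Lambda}$,*
$$\langle w\ell_{f_w}\rangle\le\mathcal R^*+12\gamma(W+\varepsilon).$$

**Proof:** On the event of Lemma 2, $|\hat A(g)-A(g)|\le4\gamma(W+\varepsilon)$ for all $g\in\mathcal G$. In particular $\hat A(1)\le2(W+\varepsilon)$.

By Hoeffding's inequality, with confidence $1-2e^{-\Lambda}$, the mean of every $g\in\mathcal G$ on the $q$ pairs is within $\gamma$ of $\hat A(g)/\hat A(1)$. Hence

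$$\hat A(\ell_{f_w})\le\hat A(\ell_{f^*})+2\gamma\hat A(1),$$

which also holds if $\hat A(1)=0$. Combining these bounds with $A(\ell_{f^*})\le\mathcal R^*$ proves the lemma. □

**Theorem 1** *For every data set and every partition, DBRank-L satisfies*
$$\mathbb E\,\mathcal R_D(\hat h)\le(1+\delta)\mathcal R^*+\varepsilon .$$
*It uses $\mathcal O(\delta^{-2}\log(1/\varepsilon))$ rounds and $\mathcal O\big(\Lambda^2(\delta^{-4}md+\delta^{-3}\sqrt{md/\varepsilon})\big)$ words.*

**Proof:** With confidence $1-7NTe^{-\Lambda}=1-\varepsilon/2$, Lemma 3 holds in all $T$ iterations. We work on this event.

Let $\Phi(u)=e^u$ for $u\le0$ and $\Phi(u)=1+u$ for $u>0$, so that $w_t=\Phi'(U_{t-1})$. We have $\Phi''\le\Phi'$ almost everywhere and $\Phi'(u+v)\le e^{|v|}\Phi'(u)$. For $|v|\le1$, Taylor's formula therefore gives

$$\Phi(u+v)-\Phi(u)\le\Phi'(u)\big(v+e^{|v|}-1-|v|\big)\le\Phi'(u)(v+v^2).$$

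The increments in (3) have absolute value at most $\gamma$. By Lemma 3,

$$\langle\Phi(U_t)\rangle-\langle\Phi(U_{t-1})\rangle\le\gamma\langle w_t\ell_{f_t}\rangle-12\gamma^2\langle w_t\rangle\le\gamma(\mathcal R^*+12\gamma\varepsilon).$$

Summing over $t$ yields $\langle\Phi(U_T)\rangle\le\varepsilon+\gamma T(\mathcal R^*+12\gamma\varepsilon)$.

Since $\gamma^2T\ge\log(1/\varepsilon)\ge1$, we have $U_T\ge\gamma T(\ell_{\bar h}-14\gamma)$. As $\Phi(u)\ge u_+$, it follows that

$$\big\langle(\ell_{\bar h}-14\gamma)_+\big\rangle\le\mathcal R^*+13\gamma\varepsilon .$$

By (4), $\ell_{\hat h}\le(\ell_{\bar h}-14\gamma)_+/(1-28\gamma)$, and $1/(1-28\gamma)\le1+\delta$. Hence $\mathcal R_D(\hat h)\le(1+\delta)\mathcal R^*+\varepsilon/2$. The failure event adds at most $\varepsilon/2$ to the expectation. The rounds and words are counted in the next section. □

The rule $\hat h$ need not be transitive. Ordering items by their number of wins is a known remedy (Coppersmith, Fleischer, and Rudra 2006; Balcan et al. 2008). We can afford to count wins only against landmarks, so we must also control the ties that this creates.

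**Lemma 4** *Let $g$ be a ranking rule with values in $\{0,\frac12,1\}$, and let $\eta=\mathcal R_D(g)$. For $b$ fresh landmarks, put $S(\mathbf x)=\sum_lg(\mathbf x,\tilde{\mathbf x}_l)$. Then*
$$\mathbb E\big\langle\mathrm I_{\{(y-y')(S(\mathbf x)-S(\mathbf x'))<0\}}\big\rangle\le24\eta,\qquad\mathbb E\big\langle\mathrm I_{\{y\ne y',\,S(\mathbf x)=S(\mathbf x')\}}\big\rangle\le16\eta+\frac4b .$$

**Proof:** Draw $z_1,\dots,z_{b+2}$ independently and uniformly from $D$. For each pair of indices, use the other $b$ points as landmarks. Call a pair with distinct labels *bad* if $S$ reverses or ties it. By exchangeability, it suffices to bound the expected fractions of reversed pairs and of bad pairs.

Let $e_i=\sum_l\ell_g(z_i,z_l)$. Define $g^*(i,l)=\mathrm I_{\{y_i>y_l\}}$ if $y_i\ne y_l$, and $g^*(i,l)=g(\mathbf x_i,\mathbf x_l)$ otherwise. Then $|g-g^*|=\ell_g$. A bad pair with $y_i>y_j$ therefore satisfies

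$$\sum_{l\ne i,j}\big(g^*(i,l)-g^*(j,l)\big)\le e_i+e_j,\tag{7}$$

with strict inequality if it is reversed. Every summand is nonnegative, because $g^*(i,l)=1$ when $y_l<y_i$ and $g^*(j,l)=0$ otherwise.

Charge each bad pair to an index with the larger value of $e$. Suppose that $u$ bad pairs $(i,j)$ with $y_j<y_i$ are charged to $i$, and let $J$ be the set of these $j$. Keeping only $l\in J$ in (7) gives $\sum_{l\in J\setminus\{j\}}g^*(l,j)\le2e_i$. Summing over $j\in J$ gives $u(u-1)/2\le2e_iu$, so $u\le4e_i+1$. The same argument applies to partners with $y_j>y_i$.

There are thus at most $\sum_i(8e_i+2)$ bad pairs. A reversed pair is charged to an index with $e_i>0$, hence $e_i\ge1/2$, so there are at most $12\sum_ie_i$ reversed pairs. Now use $\mathbb E\sum_ie_i=(b+2)(b+1)\eta$ and divide by $\binom{b+2}2$. □

**Theorem 2** *With $\widetilde{\mathcal O}(md+\sqrt{md/\varepsilon})$ words, the global machine can output a score function $F$ such that $\mathbb E\,\mathcal R_D(F)\le C\mathcal R^*+\varepsilon$, where $C$ is an absolute constant.*

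**Proof:** Run DBRank-L with $\delta=1$ and let $g=\frac12+\frac12\operatorname{sign}(\hat h-\frac12)$. Then $\ell_g\le2\ell_{\hat h}$, so $\eta=\mathcal R_D(g)$ satisfies $\mathbb E\eta\le4\mathcal R^*+2\varepsilon$.

Send $b$ fresh landmarks to all machines and form $S$ as in Lemma 4. Construct (2) for $w=\mathrm I_{\{y\ne y',\,S(\mathbf x)=S(\mathbf x')\}}$, and let $\hat f$ minimize $\hat A(\ell_f)$ over $\mathcal F$. Output

$$F=S+\tfrac18\tanh\hat f .$$

This function orders items by $S$ and breaks ties by $\hat f$. Its risk is the mass of the pairs reversed by $S$, plus $\langle w\ell_{\hat f}\rangle$.

Given $g$, the first term has mean at most $24\eta$. For the second, Lemma 2 gives, with confidence $1-\varepsilon/2$,

$$(1-3\gamma)\langle w\ell_{\hat f}\rangle\le(1+3\gamma)\mathcal R^*+2\gamma\varepsilon\,\frac{W+\tau}{\varepsilon+\tau}.$$

By Lemma 4, $\mathbb E[W\mid g]\le16\eta+4\tau$. The last term thus has conditional mean at most $2\gamma(16\eta+5\varepsilon)$. Hence $\mathbb E\,\mathcal R_D(F)\le C(\mathcal R^*+\varepsilon)$, and replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

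**Remark 1** *Each landmark is paid for $m$ times, and each point $v_i$ only once. Up to logarithms, Lemma 2 requires $bs\ge d/\varepsilon$. Minimizing $mb+s$ under this constraint gives $\sqrt{md/\varepsilon}$.*

## Training and Testing Flows for DBRank-L

**Training flow:** The local machines first report $|D_j|$ and receive $N$. At the start of iteration $t$, all machines know $f_1,\dots,f_{t-1}$, and hence $w_t$.

*Step 1 (On global machine):* Draw $b$ machine indices with probabilities $|D_j|/N$ and request a uniform example for each. Send these landmarks to all machines.

*Step 2 (On each local machine):* Compute $a(z)$ for $z\in D_j$, report the sum, and receive the total $N\bar a$.

*Step 3 (On global machine):* Draw $2s$ machine indices with probabilities $\pi(D_j)$. For each, request an example drawn locally with probability proportional to $\bar a+a(z)$.

*Step 4 (On global machine):* Compute the weights in (2), draw the $q$ pairs, and send them to all machines.

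*Step 5 (On every machine):* Compute $f_t$ from these pairs.

| | Step 1 | Step 2 | Step 3 | Step 4 | Step 5 |
|---|---|---|---|---|---|
| Words | $\mathcal O(mb)$ | $\mathcal O(m)$ | $\mathcal O(m+s)$ | $\mathcal O(mq)$ | $0$ |

Table 1: Communication in one iteration of DBRank-L.

Since $\tau\le\gamma\sqrt{m\varepsilon/d}$, each entry of Table 1 is $\mathcal O(\gamma^{-2}\Lambda md+\gamma^{-1}\Lambda\sqrt{md/\varepsilon})$. Each iteration takes a constant number of rounds. Multiplying by $T$ gives the counts in Theorem 1.

**Testing flow:** The global machine evaluates $\hat h$ or $F$ with no further communication.

**Remark 2** *For linear scores and realizable data, Step 5 is a linear feasibility problem, so DBRank-L runs in polynomial time. In general, Step 5 calls an empirical risk minimizer for $\mathcal F$, which may be computationally expensive.*

## Lower Bound Analysis

We construct data in which a coordinate of the target is determined only by cross-machine comparisons of one item, and no machine can tell locally which item it is. We first describe the underlying communication problem.

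Let $k=d-1$, $p=\lfloor m/2\rfloor$ and $n=kB$ for an integer $B\ge1$. Split the *cells* $c=1,\dots,n$ into $k$ blocks of size $B$, and let $i(c)$ be the block of $c$. Each cell has a state $\beta_c\in\{0,\pm1\}$ and entries $\xi_{1c},\dots,\xi_{pc}\in\{0,\pm1\}$, generated in two stages.

1. Independently for each cell, $\beta_c$ equals $0,1,-1$ with probabilities $\frac14,\frac38,\frac38$. Given $\beta_c$, each entry independently equals $\beta_c$ with probability $\frac13$, and equals $0$ otherwise.
2. Independently, each block is *marked* with probability $\frac12$. A mark is a uniform triple $(c,j,\sigma)$, where $c$ is in the block, $j\le p$ and $\sigma=\pm1$. It resets $\beta_c$ to $0$, $\xi_{jc}$ to $\sigma$, and the other entries of cell $c$ to $0$.

Machine $j\le p$ receives $(\xi_{jc})_c$. The remaining local machines receive $(\beta_c)_c$.

Define the Hellinger distance by $H^2(P,Q)=1-\sum\sqrt{PQ}$. We use three standard facts (Bar-Yossef et al. 2004). First, $H$ is a metric. Second, $\mathrm{TV}(P,Q)\le\sqrt2H(P,Q)$. Third, if a fair bit selects whether a variable has law $P$ or $Q$, their mutual information is at least $H^2(P,Q)$ bits.

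**Lemma 5** *Consider a deterministic protocol that uses at most $pn/640$ bits. Let $V_{jc}$ be the total variation distance between the laws of its output given the mark $(c,j,1)$ and given the mark $(c,j,-1)$. Then*
$$\frac1{pn}\sum_{j,c}V_{jc}\le\frac12 .$$

**Proof:** Fix $j$ and let $\Pi$ be the transcript on link $j$. In the first stage, the pair $(\xi_{jc},\beta_c)$ can be generated by choosing a uniform edge $E_c$ of the path

$$(1,1)\ \text{–}\ (0,1)\ \text{–}\ (0,0)\ \text{–}\ (0,-1)\ \text{–}\ (-1,-1)$$

and letting a fair bit $\omega_c$ choose an endpoint. Indeed, both procedures give probability $\frac18$ to each end of the path and $\frac14$ to each inner vertex. The other entries are then drawn given $\beta_c$.

Let $R$ record the second stage and all the edges $E_c$. The bits $\omega_c$ are independent given $R$, and the transcripts are prefix-free. Hence

$$\sum_cI(\omega_c;\Pi\mid R)\le I\big((\omega_c)_c;\Pi\mid R\big)\le\mathbb E|\Pi| .\tag{8}$$

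Fix $c$. Let $R'$ record the second stage in the blocks other than $i(c)$, and the edges of the cells other than $c$. Given $R'$, let $P_{\xi,\beta}$ be the law of $\Pi$ when $(\xi_{jc},\beta_c)$ is set to $(\xi,\beta)$, the other entries of cell $c$ are drawn given $\beta$, and no other cell of block $i(c)$ is reset. Then $P_{\sigma,0}$ is exactly the law of $\Pi$ given $R'$ and the mark $(c,j,\sigma)$.

Each edge of the path keeps one of its two coordinates fixed. In each of these experiments, the input of machine $j$ is therefore independent of the joint input of all other machines. The rest of the network acts as a single party on link $j$, so the inputs that produce a given transcript form a product set. Consequently $P_{\xi,\beta}=\varphi_\xi\psi_\beta$ for some functions $\varphi_\xi,\psi_\beta$ of the transcript. In particular $P_{\sigma,0}P_{0,\sigma}=P_{\sigma,\sigma}P_{0,0}$, and so

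$$H(P_{\sigma,0},P_{0,\sigma})=H(P_{\sigma,\sigma},P_{0,0}),\qquad\sigma=\pm1.\tag{9}$$

Let $H_1,\dots,H_4$ be the Hellinger distances along the four edges of the path. By (9) and the triangle inequality,

$$\begin{aligned}H(P_{1,0},P_{-1,0})&\le H(P_{1,0},P_{0,1})+H(P_{0,1},P_{0,-1})+H(P_{0,-1},P_{-1,0})\\&\le H_1+2H_2+2H_3+H_4 .\end{aligned}$$

The Cauchy–Schwarz inequality gives $\mathrm{TV}^2(P_{1,0},P_{-1,0})\le20\sum_eH_e^2$.

The output is a function of $\Pi$ and the inputs of the other machines. By the same product structure, its law given $\Pi$ and $R'$ is the same under the two marks. The law of $R'$ does not depend on the mark either. Therefore

$$V_{jc}^2\le20\,\mathbb E_{R'}\sum_eH_e^2 .$$

Block $i(c)$ is unmarked with probability $\frac12$, and each edge has probability $\frac14$. Thus

$$I(\omega_c;\Pi\mid R)\ge\frac18\,\mathbb E_{R'}\sum_eH_e^2\ge\frac{V_{jc}^2}{160}.$$

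Insert this in (8) and sum over $j$. We get $\sum_{j,c}V_{jc}^2\le pn/4$, and Cauchy–Schwarz completes the proof. □

**Theorem 3** *Let $m\ge2$, $d\ge2$ and $0<\varepsilon<1/(8m)$. Suppose that a randomized protocol outputs a ranking rule $h$ with $\mathbb E\,\mathcal R_D(h)\le\varepsilon$ whenever $D$ is realizable by a linear score on $\mathbb R^d$ and the sets $D_j$ have equal size. Then its worst-case communication is at least*
$$c_0\big(md+\sqrt{md/\varepsilon}\big)$$
*bits, where $c_0>0$ is an absolute constant.*

**Proof:** We give two ways for each machine to turn its input into $n$ examples. In both, $D$ is realizable. Also, each mark $(c,j,\sigma)$ creates two examples whose features $\mathbf x,\mathbf x'$ depend only on $c$ and whose labels satisfy $y-y'=\sigma$. Suppose that the copies of this pair have mass at least $\mu$ under $\langle\cdot\rangle$. Different marks create different pairs.

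Assume that the protocol uses at most $pn/640$ bits, and fix its random coins. Given $c$ and $j$, the expected loss on the marked pair is

$$\tfrac12\,\mathbb E[1-h(\mathbf x,\mathbf x')\mid\sigma=1]+\tfrac12\,\mathbb E[h(\mathbf x,\mathbf x')\mid\sigma=-1]\ge\tfrac12(1-V_{jc}).$$

Each of the $k$ blocks is marked with probability $\frac12$. Applying Lemma 5 and averaging over the coins gives

$$\mathbb E\,\mathcal R_D(h)\ge k\mu/8 .\tag{10}$$

Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^d$.

*First construction.* Take $B=1$, so that $n=k$. Machine $j\le p$ stores the examples $(|\xi_{jc}|\mathbf e_c,\xi_{jc})$. Every other machine stores $k$ copies of $(\mathbf 0,0)$. All nonzero entries of a cell have the same sign, so a linear function reproduces all labels.

The marked example $(\mathbf e_c,\sigma)$ is compared with $(m-p)k$ copies of $(\mathbf0,0)$, in both orders. We can therefore take $\mu=1/(mk)$, and (10) gives risk at least $1/(8m)>\varepsilon$. So the protocol needs more than $pk/640\ge md/3840$ bits.

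*Second construction.* For each cell $c$, the machines store the following examples.

| Machine | Condition | $\mathbf x$ | $y$ |
|---|---|---|---|
| $j\le p$ | $\xi_{jc}=0$ | $(5c-2)\mathbf e_0$ | $5c-2$ |
| $j\le p$ | $\xi_{jc}\ne0$ | $5c\,\mathbf e_0+\mathbf e_{i(c)}$ | $5c+\xi_{jc}$ |
| $j>p$ | $\beta_c=0$ | $5c\,\mathbf e_0$ | $5c$ |
| $j>p$ | $\beta_c\ne0$ | $(5c+2)\mathbf e_0$ | $5c+2$ |

Table 2: The hard ranking instance.

Let $\sigma_i$ be the sign of the mark in block $i$, with $\sigma_i=1$ if there is none. Consider the linear score with coefficients $(1,\sigma_1,\dots,\sigma_k)$. The scores and labels of cell $c$ lie in $[5c-2,5c+2]$, so examples from different cells are ordered correctly.

If $\beta_c=0$, every score in the cell equals its label, whether or not the cell carries a mark. If $\beta_c\ne0$, there are at most three distinct examples in the cell. Their labels are $5c-2<5c+\beta_c<5c+2$, and their scores are $5c-2<5c+\sigma_{i(c)}<5c+2$. Hence $D$ is realizable.

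The marked example is compared with $m-p$ copies of $(5c\,\mathbf e_0,5c)$. We can take $\mu=1/(mn^2)$, and (10) gives risk at least $1/(8mkB^2)$.

Let $B_0=(8mk\varepsilon)^{-1/2}$. If $B_0>1$, choose $B=\lceil B_0\rceil-1$, which lies in $[B_0/2,B_0)$. The risk then exceeds $\varepsilon$, so the protocol needs more than $pkB/640=\Omega(\sqrt{md/\varepsilon})$ bits. If $B_0\le1$, then $\sqrt{md/\varepsilon}=\mathcal O(md)$ and the first construction suffices. □

**Remark 3** *The examples in each construction come from a fixed list of at most $5n$ items, so a word can be encoded in $\mathcal O(\log(md/\varepsilon))$ bits. Theorems 1 and 3 therefore match up to logarithmic factors.*

**Remark 4** *Take $d=2$ in the second construction. Ordering all pairs correctly then requires $\Omega(N)$ bits, even though a linear score in the plane does so. Distributed boosting classifies $N$ separable planar points without error using $\widetilde{\mathcal O}(m)$ words. No surrogate loss or optimizer can remove this gap: with a fixed budget per round, the worst-case misranking risk after $l$ rounds is $\Omega(l^{-2})$.*

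**Remark 5** *The difficulty comes from finely graded labels. If the labels lie in a known set of $L\ge3$ values, the realizable complexity is $\widetilde\Theta(md+\min\{mL,\sqrt{md/\varepsilon}\})$. For the lower bound, the two constructions use $3$ and at most $5n$ label values, and only their order matters. For the upper bound, each event $\{y>\text{the }i\text{-th value}\}$ is a threshold of $f^*$ on $D$. Learning these events is a classification problem on pairs $(\mathbf x,i)$ of VC dimension $\widetilde{\mathcal O}(d+L)$, which distributed boosting solves without error in $\widetilde{\mathcal O}(m(d+L))$ words.*

## Applications

### The Cost of the Centralized Learning Rate

Suppose that machine $j$ holds $n$ independent samples from its own distribution $\rho_j$, so that $N=mn$. Let $\rho=\frac1m\sum_j\rho_j$, and define

$$\mathcal R_\rho(h)=\iint\ell_h\,d\rho\,d\rho,\qquad\mathcal R^*_\rho=\inf_{f\in\mathcal F}\mathcal R_\rho(f).$$

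We make the usual measurability assumptions on $\mathcal F$. When $\mathcal R_\rho^*=0$, VC theory gives the rate $\widetilde{\mathcal O}(d/N)$ to a learner with $N$ samples from $\rho$.

**Theorem 4** *(i) If $n\ge12\log N$ and $N\ge8d$, there is a protocol that uses $\widetilde{\mathcal O}(m(d+\sqrt n))$ words and outputs a rule $g$ with*
$$\mathbb E\,\mathcal R_\rho(g)\le C\mathcal R_\rho^*+\widetilde{\mathcal O}(d/N).$$

*(ii) Let $m,d\ge2$, $M\ge1$ and $n>8Md$. For linear scores on $\mathbb R^d$, every protocol with expected risk at most $Md/N$ whenever $\mathcal R_\rho^*=0$ uses at least $c_0\,m(d+\sqrt{n/M})$ bits.*

**Proof:** For (ii), let $\rho_j$ be uniform on the set $D_j$ of Theorem 3. Machine $j$ can sample from it, and $\mathcal R_\rho=\mathcal R_D$. Apply Theorem 3 with $\varepsilon=Md/N$.

For (i), let $u=\lfloor N/4\rfloor$. The global machine draws $2u$ independent uniform machine indices, and each index selects the next unused sample on that machine. Only the $m$ counts need to be sent. By the Chernoff bound, some machine runs out with probability at most $me^{-n/6}\le1/N$. At a cost of $1/N$ in the risk, we may thus assume that the supplies are unlimited. The selected examples $D'=(z_1,\dots,z_{2u})$ are then i.i.d. from $\rho$.

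Run DBRank-L on $D'$ with $\delta=1$ and $\varepsilon=d/N$, which takes the stated number of words. Round $\hat h$ to $g$ as in Theorem 2. Then $\ell_g\le\mathrm I_{\{\ell_g>0\}}\le4\ell_{\hat h}$.

Let $P=\rho\otimes\rho$, and let $P_u$ be the empirical law of the $u$ independent pairs $(z_{2i-1},z_{2i})$. The relative VC inequality (Anthony and Shawe-Taylor 1993) states that, with confidence $1-\alpha$, all sets $E$ in a class with growth function $\Gamma$ satisfy

$$P(E)\le2P_u(E)+\frac{4\log\Gamma(2u)+4\log(4/\alpha)}u .$$

The set $\{\ell_g>0\}$ is determined by the comparisons of $f_1,\dots,f_T$, so here $\Gamma(2u)\le(4u+1)^{dT}$. With $\alpha=1/N$ we obtain

$$\mathbb E\,\mathcal R_\rho(g)\le8\,\mathbb E\int\ell_{\hat h}\,dP_u+\widetilde{\mathcal O}(d/N).$$

The examples, together with their machine indices, are exchangeable, and the algorithm ignores their order. Hence

$$\mathbb E\int\ell_{\hat h}\,dP_u=\frac{2u}{2u-1}\,\mathbb E\,\mathcal R_{D'}(\hat h).$$

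Theorem 1 and $\mathbb E\min_f\mathcal R_{D'}(f)\le\mathcal R_\rho^*$ complete the proof. □

**Remark 6** *Suppose that all $\rho_j$ are equal, as in (Chen et al. 2021). Disjoint local pairs are then i.i.d. from $\rho\otimes\rho$, and in the realizable case distributed boosting on them needs only $\widetilde{\mathcal O}(d)$ words per machine. The term $\sqrt n$ is thus the price of comparing items from different populations.*

### Learning from Tuples

Metric learning and listwise ranking compare three or more items at once. Fix $\nu\ge2$ and a known target map $Y:\mathcal Z^\nu\to\{0,1,*\}$. A predictor $h:\mathcal X^\nu\to[0,1]$ has loss $|h-Y|$ when $Y\ne*$, and loss $0$ otherwise. Its risk is the mean loss over $D^\nu$. Let $\mathcal R^*$ be the best risk in a class of $\{0,1\}$-valued predictors of VC dimension $d$.

**Theorem 5** *The risk and communication bounds of Theorem 1 hold for $\nu$-tuples, with the constants in the communication bound depending on $\nu$.*

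**Proof:** The proofs of Lemma 3 and Theorem 1 apply to tuples once Lemma 2 is extended. Below, constants depend on $\nu$, and we enlarge $\Lambda$, $s$ and $q$ by such constants. There are at most $(N^\nu+1)^d$ loss patterns.

Let $\deg_i(z)$ be the mean of $w$ over tuples with $z$ in position $i$. Use $b$ uniform $\nu$-tuples as landmarks. Define $a(z)$ as in (1), summing $w$ over all landmarks and all $\nu$ ways to replace one entry by $z$. The argument for (5) gives $\deg_i(z)\le8a(z)/b$ and $r(z)a(z)/b=\mathcal O(W+\tau)$.

Draw $\nu$ independent samples of size $s$ from $\pi$. Let $\hat P_i$ give mass $r(v)/s$ to each point $v$ of the $i$-th sample. Let $A_i(g)$ be the integral of $wg$ against $\hat P_1,\dots,\hat P_i$ in the first $i$ positions and the uniform law on $D$ in the others. Then $A_0=A$, and our estimate is $\hat A=A_\nu$.

Let $\Delta_i(z)$ be the integral of $w$ with $z$ fixed in position $i$, against $\hat P_1,\dots,\hat P_{i-1}$ in the earlier positions and the uniform law in the later ones. It is an average, over cyclic shifts of the samples, of means of $s$ i.i.d. variables in $[0,2^{\nu-1}]$ with expectation $\deg_i(z)$. By Jensen's inequality, its moment generating function is at most that of one such mean (Hoeffding 1963). Bernstein's inequality therefore applies to it. As in (6), we get $\Delta_i(z)=\mathcal O(a(z)/b)$, and hence $r(z)\Delta_i(z)=\mathcal O(W+\tau)$, for all $i$ and $z$.

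Condition on the first $i-1$ samples, and assume that this bound on $\Delta_i$ holds. Then $A_i(g)$ is a mean of $s$ i.i.d. variables in $[0,\mathcal O(W+\tau)]$ with expectation $A_{i-1}(g)$. Applying Lemma 1 with $\alpha=\gamma/\nu$ for $i=1,\dots,\nu$ gives

$$|A_\nu(g)-A(g)|\le3\gamma A(g)+\mathcal O\Big(\frac{(W+\tau)d\Lambda}{\gamma s}\Big)$$

for all $g$, with confidence $1-\mathcal O(Ne^{-\Lambda})$. This is the required form of Lemma 2. □

**Remark 7** *The bound is tight for every $\nu\ge2$. Consider the task of ranking the first two entries of a tuple. Any predictor yields a ranking rule with the same expected risk: fill the other positions with $\nu-2$ random examples, and replace $h(\mathbf x,\mathbf x')$ by $\frac12(1+h(\mathbf x,\mathbf x')-h(\mathbf x',\mathbf x))$. Theorem 3 then applies.*

## Conclusion

We determined the communication complexity of ranking arbitrarily partitioned data, up to logarithmic factors, jointly in the number of machines, the dimension and the accuracy. Communication reduces the cost of classification from $1/\varepsilon$ to $\log(1/\varepsilon)$. For ranking, and for tuples of any fixed length, it reduces the cost to $1/\sqrt\varepsilon$ and no further. Our rankers need not belong to $\mathcal F$. The exact cost of returning a single linear score, and the optimal dependence on $\delta$, remain open.

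## References

Anthony, M.; and Shawe-Taylor, J. 1993. A result of Vapnik with applications. *Discrete Appl. Math.* 47: 207–217.

Balcan, M.-F.; Bansal, N.; Beygelzimer, A.; Coppersmith, D.; Langford, J.; and Sorkin, G. B. 2008. Robust reductions from ranking to classification. *Machine Learning* 72: 139–153.

Balcan, M.-F.; Blum, A.; Fine, S.; and Mansour, Y. 2012. Distributed learning, communication complexity and privacy. In *COLT*.

Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68(4): 702–732.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford Univ. Press.

Braverman, M.; Ellen, F.; Oshman, R.; Pitassi, T.; and Vaikuntanathan, V. 2013. A tight bound for set disjointness in the message-passing model. In *FOCS*.

Chen, H.; Li, H.; and Pan, Z. 2019. Error analysis of distributed least squares ranking. *Neurocomputing* 361: 222–228.

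Chen, H.; Wang, Y.; Wang, Y.; and Zheng, F. 2021. Distributed ranking with communications: Approximation analysis and applications. In *AAAI*, 7037–7045.

Chen, S.-T.; Balcan, M.-F.; and Chau, D. H. 2016. Communication efficient distributed agnostic boosting. In *AISTATS*.

Colin, I.; Bellet, A.; Clémençon, S.; and Salmon, J. 2026. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128.

Coppersmith, D.; Fleischer, L.; and Rudra, A. 2006. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In *SODA*.

Daumé III, H.; Phillips, J. M.; Saha, A.; and Venkatasubramanian, S. 2012. Efficient protocols for distributed classification and optimization. In *ALT*.

Domingo, C.; and Watanabe, O. 2000. MadaBoost: A modification of AdaBoost. In *COLT*.

Eden, T.; Mossel, S.; and Rubinfeld, R. 2021. Sampling multiple edges efficiently. In *RANDOM*.

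Gopalan, P.; Meka, R.; Raghavendra, P.; Singhal, M.; and Wigderson, A. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

Guo, Z.; Jin, R.; Luo, J.; and Yang, T. 2023. FeDXL: Provable federated learning for deep X-risk optimization. In *ICML*.

Guo, Z.-C.; Hu, T.; and Shi, L. 2023. Distributed spectral pairwise ranking algorithms. *Inverse Problems* 39(2).

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58: 13–30.

Kane, D. M.; Livni, R.; Moran, S.; and Yehudayoff, A. 2019. On communication complexity of classification problems. In *COLT*.

Lin, S.-B.; Wang, D.; and Zhou, D.-X. 2020. Distributed kernel ridge regression with communications. *J. Mach. Learn. Res.* 21(93): 1–38.

Phillips, J. M.; Verbin, E.; and Zhang, Q. 2012. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*.

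Servedio, R. A. 2003. Smooth boosting and learning with malicious noise. *J. Mach. Learn. Res.* 4: 633–648.

Vogel, R.; Bellet, A.; Clémençon, S.; Jelassi, O.; and Papa, G. 2019. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

Zhang, W.; Zhu, L.; and Yang, S. 2026. Distributed convoluted rank regression for non-shareable data under non-additive losses. arXiv:2602.04594.

Zhang, Y.; Duchi, J.; and Wainwright, M. 2015. Divide and conquer kernel ridge regression: A distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.* 16: 3299–3340.
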